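# Prediction Bands in the Dynamic Functional Factor Model: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

The coverage theorem of Otto and Salish (2019) for pointwise and simultaneous yield curve prediction bands is given a short, self-contained proof. Under their assumptions, the estimated principal components are an exact orthogonal transformation of the true ones. Whether a band covers the future curve is therefore decided by one random vector and one random matrix, neither of which depends on the maturity. Their limits follow from the law of large numbers, and both coverage statements follow from one application of the continuous mapping theorem. No convergence rates, cumulant bounds, or limit theorems for functional data are needed. The argument also yields the exact limiting coverage over any set of maturities.

**Keywords:** Functional time series, Prediction band, Principal components, Scheffé's method

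**JEL Classification:** C32, C38, C53

## 1 Introduction

Yield curves are commonly forecast by extracting a few factors and extrapolating them with an autoregression. Diebold and Li (2006) did so with fixed loading functions and Hays et al. (2012) with estimated ones, while Aue et al. (2015) studied vector autoregressions (VARs) for functional principal component (FPC) scores. Otto and Salish (2019), henceforth OS, formulated a factor model for the FPC-based forecast and equipped the forecast with prediction bands. Their analysis culminates in their Theorem 3, according to which the pointwise band is asymptotically exact and the simultaneous band is asymptotically conservative.

Most of their proof concerns estimation error. They verify the covariance and fourth-order cumulant conditions of Salish and Gleim (2019), import the eigenvalue and eigenfunction rates of that paper, and derive uniform rates for the mean, the covariance kernel, the eigenfunctions, and the scores. These are combined with the VAR asymptotics of Lütkepohl (2005) to give uniform rates for the forecast and its error covariance. We are not aware of another proof of the theorem. The later paper by Otto and Salish (2026) establishes consistency in a differently identified model, while Paparoditis and Shang (2023) and Yu et al. (2026) treat bootstrap and conformal prediction regions.

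In this paper, we prove the theorem without showing that any estimated function converges. The assumptions confine the centered curves to a space of finite dimension $L$. If all $L$ empirical FPCs are retained, they differ from the true ones by an orthogonal matrix $Q$. The feasible forecast error is then exactly a linear form, and its estimated variance exactly a quadratic form, in the same deterministic vector $V(r)$. Only the coefficients of these forms are random, so uniformity in the maturity $r$ comes for free. What remains is to show that $Q$ tends to the identity, which follows from one matrix equation, and that the fitted VAR is consistent, which follows from one inequality for the scores.

The ingredients are classical. The reduction of FPC analysis in a finite basis to a matrix eigenproblem is described in Ramsay and Silverman (2005), and the asymptotics of sample eigenvectors go back at least to Anderson (1963). The chi-squared bound is the projection argument of Scheffé (1953), which Yao et al. (2005) applied to curves. OS already write the *infeasible* forecast error as a linear form in $V(r)$, and Diquigiovanni et al. (2021, Appendix D) use such a representation to study conformal bands for a Gaussian autoregression in a known basis. Our limit is of the sup-$t$ type discussed by Montiel Olea and Plagborg-Møller (2019). The contribution here is to carry the whole estimation procedure of OS into these coordinates, which makes the functional limit theory unnecessary.

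Section 2 states the model, Section 3 expresses the estimator in coordinates, and Section 4 presents the coverage theorem. Section 5 concludes, and the appendix contains the proofs.

## 2 The dynamic functional factor model

Let $H=L^2([a,b])$, with inner product $\langle\cdot,\cdot\rangle$. The symbol $\|\cdot\|$ stands for the $L^2$ norm of a function, the Euclidean norm of a vector, and the spectral norm of a matrix. The curves $Y_1,\dots,Y_T$ are observed from the model

$$
Y_t(r)=\mu(r)+\Psi'(r)F_t+\epsilon_t(r),\qquad r\in[a,b],
$$

with deterministic $\mu$ and $\Psi=(\psi_1,\dots,\psi_K)'$ and with factors $F_t\in\mathbb R^K$. The conditions below are those of OS, in their numbering.

**Assumption 1.** *The functions $\psi_1,\dots,\psi_K$ are orthonormal, and $F_t\sim\mathcal N(0,\operatorname{diag}(\lambda_1,\dots,\lambda_K))$ with $\lambda_1>\dots>\lambda_K>0$.*

**Assumption 2.** *The $\epsilon_t$ are i.i.d. centered Gaussian random functions with covariance operator $C_\epsilon$.*

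**Assumption 3.** *We have $\langle\epsilon_t,\psi_l\rangle=0$ for $l\le K$ and $E\|\epsilon_t\|^2<\lambda_K$. The nonzero eigenvalues of $C_\epsilon$ are $\lambda_{K+1}>\dots>\lambda_L$, where $K\le L<\infty$.*

**Assumption 4.** *The factors form a stable VAR, $F_t=\sum_{j=1}^pA_jF_{t-j}+\eta_t$, with i.i.d. $\mathcal N(0,\Sigma_\eta)$ innovations and diagonal $\Sigma_\eta$. The error $\epsilon_t$ is uncorrelated with $\eta_s$ whenever $s\le t$.*

OS also require $\mu$ and the loadings to be bounded, which we do not need. As usual, a stable VAR means the stationary solution $F_t=\sum_{i\ge0}\Phi_i\eta_{t-i}$, where $\Phi_0=I_K$, $\Phi_i=0$ for $i<0$, and $\Phi_i=\sum_{j=1}^p\Phi_{i-j}A_j$ for $i>0$.

**Remark 1.** We adopt three conventions that OS use tacitly.

(i) Normality of the innovations and errors means joint normality. OS need this for their equation (8), which says that the infeasible forecast error is normal.

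(ii) The matrix $\Sigma_\eta$ is nonsingular. For the one-step forecast, it is a diagonal block of the matrix $\Sigma_\delta$ that they invert in proving their Theorem 3.

(iii) The error $\epsilon_t\in H$ is evaluated at a point through its finite eigenfunction expansion, as in that same proof.

Let $\psi_{K+1},\dots,\psi_L$ be orthonormal eigenfunctions of $C_\epsilon$ for $\lambda_{K+1},\dots,\lambda_L$, and let $\xi_t$ collect the scores $\xi_{l,t}=\langle\epsilon_t,\psi_l\rangle$, $K<l\le L$. Define

$$
V(r)=(\psi_1(r),\dots,\psi_L(r))',\qquad X_t=(F_t',\xi_t')',\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_L).
$$

**Lemma 1.** *Under Assumptions 1–4, the functions $\psi_1,\dots,\psi_L$ are orthonormal, $\lambda_1>\dots>\lambda_L>0$, and*

$$
Y_t(r)=\mu(r)+V'(r)X_t,\qquad X_t\sim\mathcal N(0,\Lambda). \tag{1}
$$

*Moreover, $\xi_t$ is independent of $(\eta_t,\eta_{t-1},\dots;\ \xi_{t-1},\xi_{t-2},\dots)$.*

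## 3 The functional principal components estimator

Let $\widehat\mu$ be the sample mean of the curves, and let

$$
\widehat c_Y(r,s)=\frac1T\sum_{t=1}^T\big(Y_t(r)-\widehat\mu(r)\big)\big(Y_t(s)-\widehat\mu(s)\big).
$$

The empirical FPCs are orthonormal solutions of $\int_a^b\widehat c_Y(r,s)\widehat\psi_l(s)\,\mathrm ds=\widehat\lambda_l\widehat\psi_l(r)$, $r\in[a,b]$, ordered so that $\widehat\lambda_1\ge\widehat\lambda_2\ge\dots$. The loadings are estimated by $\widehat\Psi=(\widehat\psi_1,\dots,\widehat\psi_K)'$, and the factors by the vector $\widehat F_t$ with entries $\langle Y_t-\widehat\mu,\widehat\psi_l\rangle$, $l\le K$. We choose the signs so that $\langle\widehat\psi_l,\psi_l\rangle\ge0$. Section 4 shows that this choice has no effect on the bands.

Put $\widehat V=(\widehat\psi_1,\dots,\widehat\psi_L)'$ and $\widehat\Lambda=\operatorname{diag}(\widehat\lambda_1,\dots,\widehat\lambda_L)$, and let

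$$
\bar X=\frac1T\sum_{t=1}^TX_t,\qquad \widehat\Gamma=\frac1T\sum_{t=1}^T(X_t-\bar X)(X_t-\bar X)'.
$$

**Lemma 2.** *Under Assumptions 1–4, the following hold as $T\to\infty$.*

*(a) $\bar X\to_P0$ and $\widehat\Gamma\to_P\Lambda$.*

*(b) With probability tending to one, there is an orthogonal matrix $Q$ such that $\widehat\Gamma Q=Q\widehat\Lambda$ and $\widehat V(r)=Q'V(r)$ for all $r\in[a,b]$.*

*(c) $\widehat\Lambda\to_P\Lambda$ and $Q\to_PI_L$.*

From now on we disregard events whose probability tends to zero. For every $t$, including $t>T$, define $\widehat X_t=Q'(X_t-\bar X)$. Since $\widehat\mu=\mu+V'\bar X$, equation (1) and Lemma 2(b) give

$$
Y_t(r)=\widehat\mu(r)+\widehat V'(r)\widehat X_t. \tag{2}
$$

Thus the empirical FPCs reproduce even the future curves without remainder. By orthonormality, the first $K$ entries of $\widehat X_t$ form $\widehat F_t$. Since $\widehat X_t-X_t=(Q-I_L)'X_t-Q'\bar X$, we also have, for all $t$ at once,

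$$
\|\widehat X_t-X_t\|\le\rho_T\,(1+\|X_t\|),\qquad \rho_T=\|Q-I_L\|+\|\bar X\|\to_P0. \tag{3}
$$

## 4 Predictions and prediction bands

Write $B=(A_1,\dots,A_p)$ and $Z_t=(F_t',\dots,F_{t-p+1}')'$, so that $F_t=BZ_{t-1}+\eta_t$, and build $\widehat Z_t$ from the estimated factors in the same way. With sums over $t=p+1,\dots,T$, the least squares estimator and its residuals are

$$
\widehat B=(\widehat A_1,\dots,\widehat A_p)=\Big(\sum_t\widehat F_t\widehat Z_{t-1}'\Big)\Big(\sum_t\widehat Z_{t-1}\widehat Z_{t-1}'\Big)^{-1},\qquad \widehat\eta_t=\widehat F_t-\widehat B\widehat Z_{t-1}.
$$

Let $\widehat\Sigma_\eta$ be the diagonal part of $(T-p-1)^{-1}\sum_t\widehat\eta_t\widehat\eta_t'$, and compute $\widehat\Phi_i$ from $\widehat B$ by the recursion that defines $\Phi_i$.

**Lemma 3.** *Under Assumptions 1–4, $\widehat B\to_PB$ and $\widehat\Sigma_\eta\to_P\Sigma_\eta$ as $T\to\infty$.*

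Fix a horizon $h\ge1$. The factor forecasts are $\widehat F_{T+k|T}=\sum_{j=1}^p\widehat A_j\widehat F_{T+k-j|T}$ for $k\ge1$, starting from $\widehat F_{t|T}=\widehat F_t$ for $t\le T$. The bands of OS have the form $\widehat Y_{T+h|T}(r)\pm c\,\omega(r)$, where

$$
\widehat Y_{T+h|T}(r)=\widehat\mu(r)+\widehat\Psi'(r)\widehat F_{T+h|T},
$$

$$
\omega^2(r)=\widehat\Psi'(r)\Big(\sum_{i=0}^{h-1}\widehat\Phi_i\widehat\Sigma_\eta\widehat\Phi_i'\Big)\widehat\Psi(r)+\sum_{l=K+1}^L\widehat\lambda_l\widehat\psi_l^2(r).
$$

Neither function depends on the signs of the empirical FPCs. Indeed, replacing $\widehat\Psi$ by $S\widehat\Psi$ for a diagonal sign matrix $S$ multiplies the estimated factors, their forecasts, and the residuals by $S$. It turns $\widehat A_j$ and $\widehat\Phi_i$ into $S\widehat A_jS$ and $S\widehat\Phi_iS$, and it leaves $\widehat\Sigma_\eta=S\widehat\Sigma_\eta S$ unchanged.

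Now define the vector and the block diagonal matrix

$$
\widehat\delta=\widehat X_{T+h}-\begin{pmatrix}\widehat F_{T+h|T}\\0\end{pmatrix},\qquad
\widehat\Omega=\operatorname{diag}\Big(\sum_{i=0}^{h-1}\widehat\Phi_i\widehat\Sigma_\eta\widehat\Phi_i',\ \widehat\lambda_{K+1},\dots,\widehat\lambda_L\Big).
$$

Equation (2) and $\widehat V=Q'V$ yield the two identities on which the proof rests: for all $r\in[a,b]$,

$$
Y_{T+h}(r)-\widehat Y_{T+h|T}(r)=V'(r)\,Q\widehat\delta,\qquad \omega^2(r)=V'(r)\,Q\widehat\Omega Q'\,V(r). \tag{4}
$$

Let $\Omega$ be defined like $\widehat\Omega$ with the true parameters. It is positive definite because $\Phi_0=I_K$. Let $D=\{r:V(r)\ne0\}$ be the set of maturities at which the yield has positive variance. We write $u_\nu$ and $\chi^2_{L,\nu}$ for the $\nu$-quantiles of $\mathcal N(0,1)$ and $\chi^2_L$.

**Theorem 1.** *Suppose that Assumptions 1–4 hold, and let $\delta\sim\mathcal N(0,\Omega)$. For every nonempty $R\subseteq D$ and every $c>0$,*

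$$
\lim_{T\to\infty}P\Big(|Y_{T+h}(r)-\widehat Y_{T+h|T}(r)|\le c\,\omega(r)\ \text{ for all }r\in R\Big)
=P\bigg(\sup_{r\in R}\frac{|V'(r)\delta|}{\sqrt{V'(r)\Omega V(r)}}\le c\bigg). \tag{5}
$$

*In particular, for every $\alpha\in(0,1)$,*

*(a) $\displaystyle\lim_{T\to\infty}P\big(|Y_{T+h}(r)-\widehat Y_{T+h|T}(r)|\le u_{1-\alpha/2}\,\omega(r)\big)=1-\alpha$ for each $r\in D$,*

*(b) $\displaystyle\lim_{T\to\infty}P\Big(|Y_{T+h}(r)-\widehat Y_{T+h|T}(r)|\le\sqrt{\chi^2_{L,1-\alpha}}\;\omega(r)\ \text{ for all }r\in[a,b]\Big)\ge1-\alpha$.*

Parts (a) and (b) are Theorem 3 of OS, who state them for the ratio of the forecast error to $\omega(r)$. By (4), that ratio is $0/0$ outside $D$, so (a) covers every maturity at which their statement is defined. Their part (b) is printed with the one-step forecast error and the $h$-step width. The case $h=1$ is contained in (b), and the end of the proof covers the literal reading for $h>1$.

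**Remark 2.** Two delicate steps of the original argument disappear. First, uniform consistency of the forecast and of $\omega$ does not by itself control their effect on the ratio where the variance is close to zero. In (4), the length of $V(r)$ cancels from the ratio. Second, the proof of Lemma 3(e) in OS treats $\max_{t\le T}\|Y_t-\widehat\mu\|$ as bounded in probability, although this maximum diverges for Gaussian data. We use (3) only in averages and at $p+1$ individual dates, so no such maximum arises.

## 5 Conclusion

In the model of OS, the event that a prediction band covers the future curve is finite-dimensional, even after the mean, the loadings, and the dynamics have been estimated. This reduces their coverage theorem to the convergence of finitely many sample moments. Formula (5) also shows that the simultaneous band is conservative only through one use of the Cauchy–Schwarz inequality. We have not rederived the convergence rates in their lemmas, which the theorem neither asserts nor requires. Like the theorem itself, whose critical value has $L$ degrees of freedom, the argument relies on $L$ being finite.

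## Appendix: Proofs

Besides the spectral theorem, Slutsky's theorem, and the continuous mapping theorem, we use two textbook facts.

- *Ergodic theorem.* If the $\zeta_t$ are i.i.d. and $f(\zeta_t,\zeta_{t-1},\dots)$ is integrable, then its time averages converge almost surely to its mean.
- *Weyl's inequality.* The $l$-th largest eigenvalues of two symmetric matrices $M$ and $N$ differ by at most $\|M-N\|$.

### Proof of Lemma 1

Complete $\psi_{K+1},\dots,\psi_L$ to an orthonormal basis of $H$ with elements of the kernel of $C_\epsilon$. The coordinates of $\epsilon_t$ in this basis are centered and uncorrelated, and their variances are the corresponding eigenvalues. Hence $\epsilon_t=\sum_{l=K+1}^L\xi_{l,t}\psi_l$ almost surely, which gives the representation in (1). By Assumption 3, $\psi_1,\dots,\psi_K$ lie in the kernel, so all $L$ functions are orthonormal. If $L>K$, then $\lambda_{K+1}\le E\|\epsilon_t\|^2<\lambda_K$.

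The vector $\xi_t$ is uncorrelated with $\eta_s$ for $s\le t$ and with $\xi_s$ for $s<t$. By joint normality, it is independent of this family. In particular, it is independent of $F_t$, so $X_t\sim\mathcal N(0,\Lambda)$. ∎

### Proof of Lemma 2

*Proof of (a).* By the ergodic theorem, the averages of $F_t$, $\xi_t$, $F_tF_t'$, and $\xi_t\xi_t'$ converge to their means. For the cross products, note that $\xi_t$ is centered and independent of $(F_t,F_s,\xi_s)$ when $s<t$. The variables $F_{k,t}\xi_{l,t}$ are therefore orthogonal across $t$, and

$$
E\Big[\Big(\frac1T\sum_{t=1}^TF_{k,t}\xi_{l,t}\Big)^2\Big]=\frac{\lambda_k\lambda_l}{T}\to0,\qquad k\le K<l\le L.
$$

*Proof of (b).* By (1), $\widehat c_Y(r,s)=V'(r)\widehat\Gamma V(s)$. The integral operator with this kernel takes values in the span of $\psi_1,\dots,\psi_L$, and it maps $V'q$ to $V'\widehat\Gamma q$ for $q\in\mathbb R^L$. By (a), $\widehat\Gamma$ is positive definite with probability tending to one. In that case the operator has exactly $L$ positive eigenvalues, counted with multiplicity, and $\widehat\psi_l=V'q_l$ for orthonormal vectors with $\widehat\Gamma q_l=\widehat\lambda_lq_l$. Take $Q=(q_1,\dots,q_L)$.

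*Proof of (c).* Weyl's inequality and (a) give $\widehat\Lambda\to_P\Lambda$. The $(k,l)$ entry of the equation $Q\widehat\Lambda-\Lambda Q=(\widehat\Gamma-\Lambda)Q$ shows that

$$
|\widehat\lambda_l-\lambda_k|\,|Q_{kl}|\le\|\widehat\Gamma-\Lambda\|\to_P0.
$$

The $\lambda_l$ are distinct, so $Q_{kl}\to_P0$ for $k\ne l$. The columns of $Q$ have unit length and $Q_{ll}=\langle\widehat\psi_l,\psi_l\rangle\ge0$, so $Q_{ll}\to_P1$. ∎

### Proof of Lemma 3

Put $w_t=1+\|X_t\|$. By (3),

$$
\|\widehat F_s\widehat F_t'-F_sF_t'\|\le(2\rho_T+\rho_T^2)\,w_sw_t.
$$

Since $E[w_sw_t]\le E[w_1^2]<\infty$, averages of the products $w_sw_t$ are bounded in probability. Together with the ergodic theorem, this gives

$$
\frac1T\sum_{t=p+1}^T\widehat F_{t-i}\widehat F_{t-j}'\to_PE[F_{t-i}F_{t-j}'],\qquad 0\le i,j\le p. \tag{A.1}
$$

The matrix $G=E[Z_tZ_t']$ is positive definite. To see this, take a nontrivial combination $\sum_{j=0}^{p-1}x_j'F_{t-j}$, and let $j$ be the first index with $x_j\ne0$. The combination equals $x_j'\eta_{t-j}$ plus a function of earlier innovations, so its variance is at least $x_j'\Sigma_\eta x_j>0$.

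As $\eta_t$ is independent of $Z_{t-1}$, we have $E[F_tZ_{t-1}']=BG$ and $E[F_tF_t']=BGB'+\Sigma_\eta$. Hence (A.1) gives $\widehat B\to_PBGG^{-1}=B$. By the normal equations,

$$
\frac1T\sum_t\widehat\eta_t\widehat\eta_t'=\frac1T\sum_t\widehat F_t\widehat F_t'-\widehat B\Big(\frac1T\sum_t\widehat Z_{t-1}\widehat Z_{t-1}'\Big)\widehat B'\to_P\Sigma_\eta.
$$

Since $\Sigma_\eta$ is diagonal, $\widehat\Sigma_\eta\to_P\Sigma_\eta$. ∎

### Proof of Theorem 1

We first find the limit of the vector and the matrix in (4). Iterating the true and the fitted VAR $h$ times gives

$$
F_{T+h}=\Pi(B)Z_T+\sum_{i=0}^{h-1}\Phi_i\eta_{T+h-i},\qquad \widehat F_{T+h|T}=\Pi(\widehat B)\widehat Z_T,
$$

where the entries of $\Pi(B)$, like those of $\Phi_i$, are fixed polynomials in the entries of $B$. The vectors $X_{T-p+1},\dots,X_T$ and $X_{T+h}$ are bounded in probability, since each is $\mathcal N(0,\Lambda)$. Thus (3) and Lemma 3 imply

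$$
\widehat\delta=X_{T+h}-\begin{pmatrix}\Pi(B)Z_T\\0\end{pmatrix}+o_P(1)
=\begin{pmatrix}\sum_{i=0}^{h-1}\Phi_i\eta_{T+h-i}\\ \xi_{T+h}\end{pmatrix}+o_P(1).
$$

By Lemma 1, the last vector is $\mathcal N(0,\Omega)$ for every $T$. Lemmas 2(c) and 3 give $Q\to_PI_L$ and $\widehat\Omega\to_P\Omega$. By Slutsky's theorem,

$$
(Q\widehat\delta,\ Q\widehat\Omega Q')\to_d(\delta,\Omega). \tag{A.2}
$$

For $x\in\mathbb R^L$ and positive definite $W$, let

$$
g(x,W)=\sup_{r\in R}\frac{|v'(r)x|}{\sqrt{v'(r)Wv(r)}},\qquad v(r)=\frac{V(r)}{\|V(r)\|}.
$$

By (4), the event on the left of (5) is $\{g(Q\widehat\delta,Q\widehat\Omega Q')\le c\}$. The function $g$ is continuous, because $|v'x|/\sqrt{v'Wv}$ is uniformly continuous when $v$ ranges over the unit sphere and $(x,W)$ over a compact set. Moreover, $g$ is positively homogeneous in $x$, so the set $\{x:g(x,\Omega)=c\}$ meets each ray from the origin at most once. This set has Lebesgue measure zero, and hence $P(g(\delta,\Omega)=c)=0$. Now (A.2) and the continuous mapping theorem prove (5).

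*Proof of (a).* Take $R=\{r\}$. Then $g(\delta,\Omega)$ is the absolute value of a standard normal variable.

*Proof of (b).* Outside $D$, both sides of the inequality in (b) vanish by (4), so we may take $R=D$. The Cauchy–Schwarz inequality gives $(v'\delta)^2\le(v'\Omega v)(\delta'\Omega^{-1}\delta)$ for every $v$. Therefore $g(\delta,\Omega)^2\le\delta'\Omega^{-1}\delta\sim\chi^2_L$, and the limit in (5) is at least $1-\alpha$.

Finally, suppose that the one-step error is paired with the $h$-step width, and indicate the horizon by a subscript. The same argument gives the limit $P\big(g(\delta_1,\Omega_h)^2\le\chi^2_{L,1-\alpha}\big)$. Since $\Omega_h-\Omega_1$ is positive semidefinite, $g(\delta_1,\Omega_h)\le g(\delta_1,\Omega_1)$, so this limit is also at least $1-\alpha$. ∎
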